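# Center Then Permute: A Short Proof of the Power of Compress Then Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compress Then Test (CTT) distinguishes two distributions by compressing bins of data into coresets and permuting those coresets. Its main guarantee, due to Domingo-Enrich, Dwivedi, and Mackey, is that a handful of coresets and permutations already detect discrepancies of order $m^{-1/2}$ from samples of size $m$, up to a compression factor. However, the published proof is long and rests on matrix martingales, the Hanson–Wright inequality, and the distribution theory of order statistics. We give a short, elementary proof. Centering each coreset at its own population mean splits every permuted statistic into a scalar multiple of the signal and a single martingale. The argument keeps the original conditions on the numbers of coresets and permutations, makes the universal constant explicit, and yields a smaller detection threshold.

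## 1 Introduction

The maximum mean discrepancy (MMD, Gretton et al., 2012) supports powerful two-sample tests, but computing it exactly takes quadratic time. Domingo-Enrich, Dwivedi, and Mackey (2023), henceforth DDM, introduced Compress Then Test (CTT) to avoid this cost. Their Thm. 1 shows that CTT keeps the detection rate of the quadratic-time test, up to an error inflation factor that measures the quality of compression.

The proof of that theorem (DDM, Apps. B and D) has four stages. It bounds the compression error with a matrix Freedman inequality. It relates the Monte Carlo threshold to a permutation quantile through the incomplete beta function. It bounds that quantile by expanding the squared statistic, matching coresets at random, and applying the Hanson–Wright inequality. Finally, since the quantile bound involves the unknown MMD, it solves a quadratic inequality.

To our knowledge, later work has sharpened and extended this analysis without shortening it. Carrell et al. (2025, Thm. 4) obtain a CTT guarantee of the same form with improved inflation factors. Domingo-Enrich et al. (2025) adapt the arguments of DDM and Kim et al. (2022) to binned permutation tests without compression.

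Our contribution is a proof that replaces all four stages. We never square the statistic, and we hold the permutation fixed while averaging over the data. The statistic is then the norm of a signal term plus a martingale. The signal coefficient does not depend on the data, and the martingale has the same tail bound for every permutation. In Sec. 3 we use these two facts to recover the theorem in full.

Apart from textbook inequalities such as those of Markov, Jensen, and Doob, the only result we import is Hoeffding's scalar bound for sampling without replacement. Complete proofs appear in Apps. A to C.

## 2 Two-sample Testing with Coresets

Throughout, $X_1,\dots,X_m\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ are independent, and $m\le n$. The kernel $\mathbf k$ is measurable, its reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ is separable, and $\kappa\triangleq\sup_x\mathbf k(x,x)\in(0,\infty)$.

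For a distribution or point sequence $S$, let $\mu(S)\in\mathcal H$ be the mean of $\mathbf k(x,\cdot)$ over $S$. The MMD between $S$ and $S'$ is $\|\mu(S)-\mu(S')\|$, and we write
$$D\triangleq\mathrm{MMD}_{\mathbf k}(\mathbb P,\mathbb Q)=\|\mu(\mathbb P)-\mu(\mathbb Q)\|.$$

**Compression.** CTT divides the two samples into $s_m$ and $s_n$ bins of common size
$$\ell=m/s_m=n/s_n=4^{\mathfrak g+J},$$
where $\mathfrak g$ is the compression level and $J\ge0$ is an integer. We number the $s=s_m+s_n$ bins with the $X$ bins first.

Each bin is processed independently by KT-Compress (Shetty et al., 2022). This recursion leaves an input of size $4^{\mathfrak g}$ unchanged. It splits a larger input into quarters, compresses each quarter, and halves the concatenated results by kernel thinning (Dwivedi and Mackey, 2021). At depth $j\in\{0,\dots,J-1\}$ there are thus $4^j$ halving calls, each with input size
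$$\ell_j=2^{\mathfrak g+1-j}\sqrt\ell\ \ge\ 4^{\mathfrak g+1}.$$

Every call $h$ selects half of its input and then flips a fair coin to return either that half or its complement. The coin changes only the sign of the call's error
$$\varepsilon_h\triangleq\mu(\text{output of }h)-\mu(\text{input of }h).$$

**The test.** Let $Z_i$ be the embedding $\mu(\cdot)$ of the $i$-th coreset. A *labeling* is a vector $w\in\mathbb R^s$ with $s_m$ entries equal to $1/s_m$ and $s_n$ entries equal to $-1/s_n$. Since the coresets have equal size, the MMD between the two groups defined by $w$ is
$$T(w)=\Big\|\sum_{i=1}^s w_iZ_i\Big\|.$$

Let $w^0$ be the true labeling, whose first $s_m$ entries are positive. Independently of everything else, CTT draws $\mathcal B$ independent, uniformly random rearrangements $w^1,\dots,w^{\mathcal B}$ of $w^0$. It sorts the values $T(w^b)$ increasingly, breaking ties at random. At level $\alpha$, it always rejects if the rank of $T(w^0)$ exceeds
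$$\lceil(1-\alpha)(\mathcal B+1)\rceil=\mathcal B+1-q,\qquad q\triangleq\lfloor\alpha(\mathcal B+1)\rfloor .$$
Consequently,
$$\text{CTT accepts only if } T(w^b)\ge T(w^0)\text{ for at least } q \text{ indices } b\ge1. \tag{1}$$

**Error inflation factors.** DDM (App. B.1) define their inflation factor through the sub-Gaussian parameters of the individual halving calls. We now write that definition out.

Run KT-Compress on $\ell$ independent draws from $\mathbb P$. Let $\mathcal F_h$ be generated by the data and all randomness used before call $h$. We call nonnegative constants $(C,\mathfrak M)$ *admissible for* $(\mathbb P,\delta)$ if there is an event $E$ with $\Pr[E]\ge1-\delta$ such that every call $h$, of depth $j$ say, satisfies
$$\Pr\big[E\cap\{\|\varepsilon_h\|>a_j+v_j\sqrt t\}\ \big|\ \mathcal F_h\big]\le e^{-t}\quad\text{for all }t\ge0, \tag{2}$$
where
$$a_j=\frac{2C}{\ell_j},\qquad v_j=\frac{2\mathfrak M}{\ell_j}\sqrt{\log\frac{12\cdot4^{\mathfrak g}\ell J}{\ell_j\delta}}.$$

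In DDM, $E$ is the intersection of two events of probability at least $1-\delta/2$. On one, the calls are sub-Gaussian with data-dependent constants. On the other, those constants are at most $(C,\mathfrak M)$. The inflation factor is
$$\mathsf R(\mathbb P,\ell,\delta,\mathfrak g)=16\sqrt{J-1}\,\Big(C+\mathfrak M\sqrt{\log\tfrac{3\ell(J-1)}{\delta}}\Big)\Big(\sqrt{\log(\ell+1)}+\sqrt{\log\tfrac2\delta}\Big). \tag{3}$$

DDM take the smallest such value, and our results hold for every admissible pair. Formula (3) is undefined for $J\le1$. We replace $J-1$ by $1$ when $J=1$, and we set $\mathsf R=0$ when $J=0$, where nothing is compressed.

The auxiliary kernel and failure parameter passed to KT-Compress matter only in determining which pairs are admissible. Evaluating such pairs for particular kernels (DDM, Tab. 1) is a separate question, which enters neither the power theorem nor our proof.

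## 3 Center Then Permute

Let $\mu_i=\mu(\mathbb P)$ for $i\le s_m$ and $\mu_i=\mu(\mathbb Q)$ otherwise. The entries of any labeling $w$ sum to zero, so
$$\sum_{i=1}^s w_iZ_i=\rho(w)\big(\mu(\mathbb P)-\mu(\mathbb Q)\big)+\sum_{i=1}^s w_i(Z_i-\mu_i),\qquad \rho(w)\triangleq\sum_{i\le s_m}w_i. \tag{4}$$
The true labeling has $\rho(w^0)=1$, whereas a random labeling typically has $\rho(w)$ near $0$. Sec. 3.1 controls the last sum in (4), and Sec. 3.2 deduces the power guarantee.

### 3.1 Concentration of centered coresets

Our basic tool is a dimension-free Azuma inequality. Bounds of this type are well known (see, e.g., Juditsky and Nemirovski, 2008). For completeness, App. A gives a short proof using the hyperbolic cosine device of Pinelis (1994).

**Lemma 1 (Azuma inequality in Hilbert space).** *Let $d_1,\dots,d_N$ be martingale differences in $\mathcal H$. Suppose there are deterministic scales $u_1,\dots,u_N\ge0$ such that, conditionally on the past, $\|d_i\|>u_i\sqrt t$ has probability at most $e^{1-t}$ for all $t\ge0$. Then, for all $x>0$,*
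$$\Pr\Big[\Big\|\sum_i d_i\Big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{8e\sum_iu_i^2}\Big).$$

Fix $\beta\in(0,1)$ and set
$$\tilde\beta\triangleq\frac{\beta}{1+\beta/2},\qquad \delta_{\mathbb P}\triangleq\frac{\tilde\beta}{20s_m},\qquad\delta_{\mathbb Q}\triangleq\frac{\tilde\beta}{20s_n}.$$
Given an admissible pair $(C,\mathfrak M)$ for $(\mathbb P,\delta_{\mathbb P})$, define
$$r_{\mathbb P}\triangleq\sqrt J\,\Big(C+\mathfrak M\sqrt{\log(3\ell J/\delta_{\mathbb P})}\Big),$$
with $r_{\mathbb P}=0$ if $J=0$. Define $r_{\mathbb Q}$ likewise, and let
$$\sigma\triangleq2\sqrt\kappa+2^{-\mathfrak g}\max(r_{\mathbb P},r_{\mathbb Q}).$$
The next result, proved in App. B, treats the sampling and compression errors of all bins as one martingale.

**Lemma 2 (Coreset noise).** *There are random vectors $\xi_1,\dots,\xi_s$, determined by the data and the compression randomness, with two properties.*

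*(a) With probability at least $1-\tilde\beta/5$, we have $Z_i-\mu_i=\xi_i$ for all $i$.*

*(b) For every fixed labeling $w$ and every $x>0$,*
$$\Pr\Big[\Big\|\sum_iw_i\xi_i\Big\|\ge x\Big]\le2\exp\Big(-\frac{mx^2}{16e\sigma^2}\Big).$$

### 3.2 Power of Compress Then Test

We can now state the main result, which is proved in App. C.

**Theorem 1 (Power of CTT).** *Let $m\le n$ and $\alpha,\beta\in(0,1)$, and assume*
$$\mathcal B\ge\frac1\alpha-1\qquad\text{and}\qquad s_m\ge\frac{32}{9}\log\frac{2e}{\gamma},\qquad\text{where}\quad\gamma\triangleq\frac{\alpha}{4e}\Big(\frac{\tilde\beta}{4}\Big)^{1/q}.$$
*Put $c_\delta\triangleq2+\sqrt{2\log(2/\delta)}$. Then CTT rejects with probability at least $1-\beta$ if*
$$D\ge38\sqrt{\log\frac1\gamma}\,\left(2c_{\tilde\beta/(20s)}\sqrt{\frac\kappa m}+\frac{\mathsf R(\mathbb P,\ell,\delta_{\mathbb P},\mathfrak g)+\mathsf R(\mathbb Q,\ell,\delta_{\mathbb Q},\mathfrak g)}{2^{\mathfrak g}\sqrt m}\right). \tag{5}$$
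*The same conclusion holds under the weaker condition*
$$D\ge53\,\sigma\sqrt{\frac1m\log\frac{8}{\gamma\tilde\beta}}. \tag{6}$$

**Remark 1 (Recovering the original statement).** The guarantee under (5) is Thm. 1 of DDM, with their unspecified universal constant set to $c'=1/38$.

**Remark 2 (A smaller threshold).** Condition (5) multiplies two logarithmic factors that (6) only adds. Since $\gamma\ge\alpha\tilde\beta/(16e)$, the threshold in (6) is
$$O\Big(\sqrt{\kappa\log(e/(\alpha\beta))/m}\Big)\qquad\text{once}\quad 2^{\mathfrak g}\sqrt\kappa\ge\max(r_{\mathbb P},r_{\mathbb Q}).$$
For small $\alpha=\beta$, this is the order of the minimax lower bound of Kim and Schrab (2023) for translation-invariant kernels.

The proof compares every statistic with the fixed value $7D/8$. If the noise in (4) is below $D/8$, the true statistic exceeds this value. Under the same noise bound, a permuted statistic falls below it whenever $|\rho(w)|<3/4$. It remains only to count the exceptional permutations. Tab. 1 lists what takes the place of each stage of the original proof.

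| Task | DDM | This paper |
|---|---|---|
| Sampling and compression error | MMD concentration and matrix Freedman, both globally and per bin | One martingale (Lem. 2) |
| Permuted statistic | Quadratic expansion, random matching, Hanson–Wright | Identity (4) and the same lemma |
| Finitely many permutations | Order statistics, incomplete beta function | Markov's inequality and a union bound |
| Final threshold | Quadratic inequality in $\sqrt D$ | Comparison with $7D/8$ |

**Table 1: Ingredients of the two proofs.**

## 4 Connections and Conclusions

We have derived the power guarantee of CTT from one linear identity and one martingale bound. Only the final coin flip and the tail property (2) of kernel thinning were used, so the proof covers any symmetrized halving rule with that property.

Several ingredients come from earlier work. The expansion of the compression error into mean-zero halving errors is due to Shetty et al. (2022). DDM already separate a multiple of $D^2$ from the squared permuted statistic, and (4) is a linear counterpart of that step. The binomial bound in App. C is also theirs, though they reach it through order statistics. Averaging jointly over data and permutation before applying Markov's inequality appears, with second moments, in Kim et al. (2022).

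Kim and Schrab (2023) and Maillard and Saumard (2026) also study unsquared permutation statistics. They permute individual points and use concentration over the permutation given the data, which we need only for the scalar $\rho(w)$. Other fast tests with rate-optimal power rely on Nyström approximation (Chatalic et al., 2025) or fast kernel summation (Choi et al., 2026). It would be interesting to know whether centering also shortens the analysis of independence tests, where permutations act on the statistic in a more complicated way.

# Appendix

## A Proof of Lem. 1: Azuma inequality in Hilbert space

The function $f(z)=\cosh\sqrt z=\sum_{p\ge0}z^p/(2p)!$ is convex on $[0,\infty)$. Hence $f(c+\theta)+f(c-\theta)$ is nondecreasing in $|\theta|\le c$. For $y,z\in\mathcal H$, take $c=\|y\|^2+\|z\|^2$ and $\theta=2\langle y,z\rangle$. Since $|\theta|\le2\|y\|\|z\|$,
$$\frac{\cosh\|y+z\|+\cosh\|y-z\|}{2}\le\frac{\cosh(\|y\|+\|z\|)+\cosh(\|y\|-\|z\|)}{2}=\cosh\|y\|\cosh\|z\|. \tag{7}$$

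Let $d$ be a mean-zero random vector and $d'$ an independent copy. Then
$$\mathbb E\cosh\|y+d\|\le\mathbb E\cosh\|y+d-d'\|\le\cosh\|y\|\;\mathbb E\cosh\|d-d'\|\le\cosh\|y\|\;\mathbb E\cosh\|2d\|. \tag{8}$$
The first and last steps use the convexity of $\cosh\|\cdot\|$. The middle step uses (7) and the symmetry of $d-d'$.

Suppose also that $\Pr[\|d\|>u\sqrt t]\le e^{1-t}$ for all $t\ge0$. Integrating this tail gives $\mathbb E\|d\|^{2p}\le e\,p!\,u^{2p}\le p!\,(eu^2)^p$ for $p\ge1$. As $(2p)!\ge2^p(p!)^2$, every $\lambda>0$ satisfies
$$\mathbb E\cosh\|2\lambda d\|\le\sum_{p\ge0}\frac{p!\,(4e\lambda^2u^2)^p}{(2p)!}\le\exp(2e\lambda^2u^2). \tag{9}$$

Apply (8) and (9), conditionally on the past, to $\lambda d_N,\dots,\lambda d_1$ in turn. With $U=\sum_iu_i^2$, this gives
$$\mathbb E\cosh\Big\|\lambda\sum_id_i\Big\|\le\exp(2e\lambda^2U).$$
By Markov's inequality, $\Pr[\|\sum_id_i\|\ge x]\le2\exp(2e\lambda^2U-\lambda x)$. The choice $\lambda=x/(4eU)$ proves the claim. ∎

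## B Proof of Lem. 2: Coreset noise

**Unrolling the recursion.** The embedding of a call's output equals $\varepsilon_h$ plus the average embedding of the four sequences forming its input. Writing $j(h)$ for the depth of $h$, we therefore have
$$Z_i-\mu_i=\sum_{x\in\text{bin }i}\frac{\mathbf k(x,\cdot)-\mu_i}{\ell}+\sum_{\text{calls }h\text{ in bin }i}4^{-j(h)}\varepsilon_h. \tag{10}$$

**Proof of claim (a).** Run the bins one after another, and enlarge $\mathcal F_h$ to include both samples and the randomness of all earlier calls. Let $E$ now denote the intersection of the $s$ events appearing in (2), so that
$$\Pr[E^c]\le s_m\delta_{\mathbb P}+s_n\delta_{\mathbb Q}=\tilde\beta/10 .$$
Because the bins are independent, (2) continues to hold.

Let $\mathcal G_h\supseteq\mathcal F_h$ record everything that precedes the final coin flip of call $h$, and set
$$I_h\triangleq\mathbf 1\big\{\Pr[E\mid\mathcal G_h]\ge\tfrac12\big\}.$$
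Define $\xi_i$ as the right side of (10) with each $\varepsilon_h$ replaced by $I_h\varepsilon_h$. By Doob's maximal inequality, the nonnegative martingale $\Pr[E^c\mid\mathcal G_h]$ ever exceeds $1/2$ with probability at most $2\Pr[E^c]\le\tilde\beta/5$. Otherwise every $I_h$ equals $1$, which proves (a).

**Proof of claim (b).** Reveal the data points one at a time and then the calls in order. We check that the terms of $\sum_iw_i\xi_i$ satisfy the hypotheses of Lem. 1, ignoring the weights $w_i$ for the moment.

A sampling term in (10) has conditional mean zero and norm at most $2\sqrt\kappa/\ell$. It therefore has scale $2\sqrt\kappa/\ell$.

For a halving term, $\mathcal G_h$ determines $I_h$ and determines $\varepsilon_h$ up to a fair sign. Thus $\mathbb E[I_h\varepsilon_h\mid\mathcal F_h]=0$. Moreover, $I_h\le2\Pr[E\mid\mathcal G_h]$ and $\|\varepsilon_h\|$ is $\mathcal G_h$-measurable. For $t\ge1$ and $j=j(h)$, (2) then gives
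$$\Pr\big[\|I_h\varepsilon_h\|>(a_j+v_j)\sqrt t\ \big|\ \mathcal F_h\big]\le2\Pr\big[E\cap\{\|\varepsilon_h\|>a_j+v_j\sqrt t\}\ \big|\ \mathcal F_h\big]\le e^{1-t}.$$
For $t<1$ the bound $e^{1-t}$ is trivial. So the term $4^{-j}I_h\varepsilon_h$ has scale $4^{-j}(a_j+v_j)$.

Let $r=\max(r_{\mathbb P},r_{\mathbb Q})$. Since $\ell_j\ge4^{\mathfrak g+1}$, we have
$$a_j+v_j\le\frac{2r}{\ell_j\sqrt J}=\frac{2^{j-\mathfrak g}\,r}{\sqrt{\ell J}}.$$
The squared scales within one bin thus sum to at most
$$\ell\cdot\frac{4\kappa}{\ell^2}+\sum_{j=0}^{J-1}4^j\cdot16^{-j}\cdot\frac{4^{j-\mathfrak g}r^2}{\ell J}=\frac{4\kappa+4^{-\mathfrak g}r^2}{\ell}\le\frac{\sigma^2}{\ell}.$$

Every labeling has $\sum_iw_i^2=1/s_m+1/s_n\le2/s_m$. With the weights restored, the squared scales sum to at most $2\sigma^2/(\ell s_m)=2\sigma^2/m$, and Lem. 1 yields (b). ∎

## C Proof of Thm. 1: Power of CTT

### C.1 Power under condition (6)

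Call a labeling $w$ *aligned* if $|\rho(w)|\ge3/4$, and *noisy* if $\|\sum_iw_i\xi_i\|\ge D/8$.

**Aligned labelings are rare.** Hoeffding (1963, Thms. 2 and 4) proved the following. If $N$ values are drawn without replacement from a finite mean-zero population contained in an interval of length $\Lambda$, then their sum has absolute value at least $x$ with probability at most $2\exp(-2x^2/(N\Lambda^2))$.

For $b\ge1$, the coefficient $\rho(w^b)$ is such a sum, with $N=s_m$ and $\Lambda=2/s_m$. Hence, by the assumption on $s_m$,
$$\Pr[w^b\text{ is aligned}]\le2e^{-9s_m/32}\le\gamma. \tag{11}$$

**Noisy labelings are rare.** By Lem. 2(b), condition (6), and $53^2\ge1024e$, every fixed labeling $w$ satisfies
$$\Pr[w\text{ is noisy}]\le2\exp\Big(-\frac{mD^2}{1024e\sigma^2}\Big)\le\frac{\gamma\tilde\beta}{4}. \tag{12}$$
Let $\xi=(\xi_1,\dots,\xi_s)$ and $p(\xi)\triangleq\Pr[w^1\text{ is noisy}\mid\xi]$. Since $w^1$ is independent of $\xi$, averaging (12) over $w$ gives $\mathbb E\,p(\xi)\le\gamma\tilde\beta/4$. By Markov's inequality,
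$$\Pr[p(\xi)>\gamma]\le\tilde\beta/4. \tag{13}$$

**Counting exceptions.** Condition on a value of $\xi$ with $p(\xi)\le\gamma$. The labelings $w^1,\dots,w^{\mathcal B}$ remain independent, and by (11) each is aligned or noisy with probability at most $2\gamma$.

Since $\alpha(\mathcal B+1)\ge1$, we have $q\ge1$ and $q\ge\alpha\mathcal B/2$. By a union bound over sets of $q$ indices, the conditional probability that at least $q$ of these labelings are aligned or noisy is at most
$$\binom{\mathcal B}{q}(2\gamma)^q\le\Big(\frac{2e\gamma\mathcal B}{q}\Big)^q\le\Big(\frac{4e\gamma}{\alpha}\Big)^q=\frac{\tilde\beta}{4}. \tag{14}$$

**Conclusion.** Suppose that the event in Lem. 2(a) holds, that $w^0$ is not noisy, and that fewer than $q$ of $w^1,\dots,w^{\mathcal B}$ are aligned or noisy. By (4), $T(w^0)>D-D/8=7D/8$. Also by (4), any labeling that is neither aligned nor noisy has $T(w)<3D/4+D/8=7D/8$. So CTT rejects, by (1).

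Adding the failure probabilities from Lem. 2(a) and (12) to (14), we obtain
$$\Pr[\text{CTT accepts}]\le\frac{\tilde\beta}{5}+\frac{\gamma\tilde\beta}{4}+\frac{\tilde\beta}{4}+\frac{\tilde\beta}{4}\le\tilde\beta\le\beta .$$

### C.2 Condition (5) implies condition (6)

Let $L=\log(8/\tilde\beta)$. For $J\ge2$ and $\delta\in(0,1)$,
$$J-1\ge\frac J2\qquad\text{and}\qquad\log\frac{3\ell(J-1)}{\delta}\ge\frac12\log\frac{3\ell J}{\delta}.$$
Since $\log(2/\delta_{\mathbb P})\ge L$, definition (3) gives $\mathsf R(\mathbb P,\ell,\delta_{\mathbb P},\mathfrak g)\ge8r_{\mathbb P}\sqrt L$. This bound is immediate for $J\le1$, and its analogue holds for $\mathbb Q$. In addition, $c_{\tilde\beta/(20s)}\ge\sqrt{2L}$. The right side of (5) is therefore at least
$$38\sqrt2\,\sigma\sqrt{L\log(1/\gamma)/m}.$$

Both $L$ and $\log(1/\gamma)$ are at least $2$, so their product is at least their sum, which equals $\log(8/(\gamma\tilde\beta))$. As $38\sqrt2>53$, condition (6) follows. ∎
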